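# Hamiltonian Normal Forms for Singularly Perturbed Linear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies square linear quantum systems in singularly perturbed form, with a nonsingular fast block, which are physically realizable for each value of the parameter $\epsilon$. It is shown that every such system, passive or active, is similar for small $\epsilon$ to one whose Hamiltonian and coupling operator have the scaling used in adiabatic elimination. No modes need to be added. If the system is stable for all $\epsilon>0$, these operators can be taken to be Laurent polynomials in $\sqrt\epsilon$, and the similarity holds for all $\epsilon>0$. If it is passive, the Hamiltonian can be taken exactly quadratic and the coupling operator exactly affine in $\epsilon^{-1/2}$. With two independent parameters this fails: a stable passive system with six modes is constructed which has no Hamiltonian realization polynomial in $\epsilon_1^{\pm1/2},\epsilon_2^{\pm1/2}$, with any finite number of modes.

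## I. Introduction

Linear quantum systems describe networks of optical cavities, beam splitters and squeezers, and they serve as both plants and controllers in coherent feedback control [1], [2]. The elimination of fast variables is a standard way of simplifying these models. It has been studied from two different starting points.

The theory of adiabatic elimination starts from the operators which generate the dynamics. One postulates a Hamiltonian and a coupling operator of the form
$$
\mathcal H=k^2\mathcal H_2+k\mathcal H_1+\mathcal H_0,\qquad L=kL_1+L_0, \tag{1}
$$
and lets $k\to\infty$; see [3]–[6]. Singular perturbation theory [7] starts instead from state equations in which some derivatives are multiplied by a small parameter $\epsilon$.

Petersen [8] took the second approach for passive quantum systems, assuming only that the equations are physically realizable for every $\epsilon>0$. He proved that the slow subsystem has a unitary frequency response and no eigenvalues in the open right half plane. He obtained physical realizability of the slow subsystem for a special class, in which a Hamiltonian perturbation is given in advance. Vuglar and Petersen [9] found the same division between a general and a special class for active systems. Other reduction methods, such as [10], [11], work with a single model rather than with a family.

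This leaves the question of whether the general class contains anything which does not come from a Hamiltonian perturbation. Physical realizability supplies a commutation matrix $\Theta_\epsilon$ for each $\epsilon$ separately. This matrix may mix slow and fast variables, may degenerate as $\epsilon\to0$, and need not be unique. Normalizing it for each $\epsilon$ does not by itself give a scaling such as (1).

The main result answers this question for square systems with a nonsingular fast block. For small $\epsilon$, every such system is similar to a member of the special class plus convergent corrections of higher order in $\sqrt\epsilon$. For systems which are stable for all $\epsilon>0$, finitely many corrections suffice. For passive systems, stable or not, the form (1) holds exactly for every $\epsilon>0$, with $k=\epsilon^{-1/2}$. Thus in this setting the scaling postulated in adiabatic elimination is a consequence of physical realizability. An example shows that the corrections cannot be omitted, and a further theorem shows that the polynomial form can fail with three independent time scales.

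The closest mathematical results are of two kinds. Kummert's synthesis theorem [12] yields the special class when the transfer function, as a function of the two variables $s$ and $\epsilon s$, is lossless and analytic on a product of half planes. Physical realizability for all $\epsilon$ is a weaker condition, as Section IV shows. The Helton–Vinnikov theorem [13], and the constructions of Grinshpan et al. [14] and Hanselka [15], represent real-rooted polynomials depending on one parameter by self-adjoint polynomial matrices. We borrow from [14], [15] the idea of making an invariant form unimodular over a polynomial ring. Here it is applied to systems with inputs and outputs, to symplectic as well as positive forms, and with a prescribed structure at $\epsilon=0$. The sum of squares obstruction used for three time scales is of the kind studied in [16].

Section II fixes the class of systems. Section III states the results, Section IV works through an example, and Section V concludes. The theorems are proved in the Appendix.

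## II. Passive and General Linear Quantum Systems

We consider quantum stochastic differential equations
$$
da=Fa\,dt+G\,du,\qquad dy=Ha\,dt+K\,du, \tag{2}
$$
where $F$ is $n\times n$ and $K$ is $m\times m$. Two cases are treated together.

- In the **passive case**, $a$ is a vector of annihilation operators, the matrices have entries in $\mathbb F=\mathbb C$, and $J$ denotes an identity matrix.
- In the **general case**, which includes active systems, $a$ is a vector of quadratures, $\mathbb F=\mathbb R$, all dimensions are even, and $J$ denotes a direct sum of blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

The size of $J$ is determined by the context, and $^\dagger$ is the conjugate transpose. The transfer function is $\Phi(s)=K+H(sI-F)^{-1}G$. The systems $(F,G,H,K)$ and $(TFT^{-1},TG,HT^{-1},K)$ are called *similar*.

**Definition 1** (see [1], [2], [8]). The system (2) is *physically realizable* if there is an invertible matrix $\Theta$ such that
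$$
F\Theta+\Theta F^\dagger+GJG^\dagger=0,\qquad \Theta H^\dagger+GJK^\dagger=0,\qquad KJK^\dagger=J, \tag{3}
$$
where $\Theta>0$ in the passive case and $\Theta$ is real and skew-symmetric in the general case. The system is *canonical* if (3) holds with $\Theta=J$.

In the general case this definition allows $K$ to be a static Bogoliubov component, as is needed for slow subsystems [9]. A similarity replaces $\Theta$ by $T\Theta T^\dagger$. The canonical systems are exactly those of the form
$$
F=\kappa JM-\tfrac12J\Lambda^\dagger J^{-1}\Lambda,\qquad G=-J\Lambda^\dagger J^{-1}K,\qquad H=\Lambda, \tag{4}
$$
with $M=M^\dagger$ and $KJK^\dagger=J$. Here $\kappa=-i$ in the passive case and $\kappa=1$ in the general case. We call $M$ the Hamiltonian matrix and $\Lambda$ the coupling matrix. In the passive case, $\mathcal H=a^\dagger Ma$ and $L=\Lambda a$.

Put $[x,x']=x^\dagger\Theta^{-1}x'$ and $F^\times=F-GK^{-1}H$. Equations (3) give
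$$
[Fx,x']=-[x,F^\times x'],\qquad [Gu,x]=-u^\dagger(KJ)^{-1}Hx. \tag{5}
$$
In particular, $F^\times$ is similar to $-F^\dagger$. We need two standard facts.

**Lemma 1.**

(a) A physically realizable system with $F$ Hurwitz is minimal.

(b) A physically realizable passive system is similar to the direct sum of a canonical Hurwitz system and a decoupled part with skew-Hermitian state matrix.

*Proof.* An uncontrollable or unobservable eigenvalue of $F$ is also an eigenvalue of $F^\times$, and hence of $-F^\dagger$. This proves (a). For (b), take $\Theta=I$, so that $F+F^\dagger=-H^\dagger H$ and $G=-H^\dagger K$. An eigenvector with imaginary eigenvalue is annihilated by $H$ and $G^\dagger$, and is an eigenvector of $F^\dagger$. Splitting off such vectors leaves a Hurwitz system. $\Box$

Our examples are passive systems with one channel, of the form
$$
F=-D\left(iA+\tfrac12bc^T\right),\qquad G=-Db,\qquad H=c^T,\qquad K=1, \tag{6}
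$$
where $A,b,c$ are real and $D>0$ is diagonal. For these systems,
$$
\Phi(-iz)=\frac{1-if(z)/2}{1+if(z)/2},\qquad f(z)=c^T(zD^{-1}-A)^{-1}b. \tag{7}
$$
For a canonical passive system with $K=1$, the first formula holds with $f(z)=\Lambda(zI-M)^{-1}\Lambda^\dagger$. Suppose the function $f$ in (7) has $n$ distinct real poles $z_j$ with residues $w_j>0$. By uniqueness of minimal realizations, (6) is then similar to the canonical system with $M=\operatorname{diag}(z_j)$ and $\Lambda=[\sqrt{w_1}\ \cdots\ \sqrt{w_n}]$. Hence it is physically realizable and Hurwitz.

## III. Singularly Perturbed Linear Quantum Systems

### A. Two Time Scales

As in [8], [9], consider the system
$$
\begin{aligned}
da_1&=(F_{11}a_1+F_{12}a_2)\,dt+G_1\,du,\\
\epsilon\,da_2&=(F_{21}a_1+F_{22}a_2)\,dt+G_2\,du,\\
dy&=(H_1a_1+H_2a_2)\,dt+K\,du,
\end{aligned}\tag{8}
$$
where $a_j$ has $n_j$ components. Write $\bar F$, $\bar G$, $H$ for the constant block matrices in (8), and put
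$$
\mu=\sqrt\epsilon,\qquad E=\operatorname{diag}(I_{n_1},\mu^{-1}I_{n_2}).
$$
Then (8) is the system (2) with matrices $F_\epsilon=E^2\bar F$, $G_\epsilon=E^2\bar G$, $H$ and $K$. When $F_{22}$ is nonsingular, its *slow subsystem* has the matrices
$$
\begin{bmatrix}F_0&G_0\\H_0&K_0\end{bmatrix}
=\begin{bmatrix}F_{11}&G_1\\H_1&K\end{bmatrix}
-\begin{bmatrix}F_{12}\\H_2\end{bmatrix}F_{22}^{-1}\begin{bmatrix}F_{21}&G_2\end{bmatrix}. \tag{9}
$$

**Definition 2.** A *Hamiltonian family* is a family of canonical systems (4), with $K$ constant, in which
$$
M=E\,\hat M(\mu)\,E,\qquad \Lambda=\hat\Lambda(\mu)\,E, \tag{10}
$$
and $\hat M,\hat\Lambda$ are convergent power series in $\mu$. Its *leading part* is obtained by replacing $\hat M,\hat\Lambda$ by $\hat M(0),\hat\Lambda(0)$.

The families with constant $\hat M,\hat\Lambda$ form the special class of [8], [9]. The substitution $a\mapsto Ea$ puts them in the form (8), and their slow subsystems are defined in this way.

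**Theorem 1.** *Suppose that (8) is physically realizable for every $\epsilon>0$ and that $F_{22}$ is nonsingular.*

*(i) There is a Hamiltonian family, with the same $n_1$, $n_2$ and $K$, which is similar to (8) for all sufficiently small $\epsilon>0$.*

*(ii) If $F_\epsilon$ is Hurwitz for every $\epsilon>0$, this family can be chosen so that $\hat M,\hat\Lambda$ are polynomials and the similarity holds for every $\epsilon>0$.*

*(iii) In the passive case, without any stability assumption, the family can be chosen so that the similarity holds for every $\epsilon>0$ and, with $k=\epsilon^{-1/2}$,*
$$
\begin{aligned}
M&=k^2\begin{bmatrix}0&0\\0&M_{22}\end{bmatrix}
+k\begin{bmatrix}0&M_{12}\\M_{12}^\dagger&M_{22}'\end{bmatrix}
+\begin{bmatrix}M_{11}&M_{12}'\\M_{12}'^{\dagger}&M_{22}''\end{bmatrix},\\
\Lambda&=k\begin{bmatrix}0&\Lambda_2\end{bmatrix}+\begin{bmatrix}\Lambda_1&\Lambda_2'\end{bmatrix}.
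\end{aligned}\tag{11}
$$
*All blocks in (11) are constant, and each of the three coefficient matrices of $M$ has norm at most $\|\bar F-\frac12\bar GK^{-1}H\|$.*

The primed blocks in (11) are the only difference between this normal form and the special class. The bound on the coefficients does not involve the number of modes or the conditioning of $\Theta_\epsilon$.

The similarity in Theorem 1 may become singular at $\epsilon=0$. Indeed, Section IV shows that the matrices (9) need not be physically realizable. The next result shows that this defect can be removed by changing variables before taking the limit.

**Theorem 2.** *Under the assumptions of Theorem 1, the leading part of the Hamiltonian family has a nonsingular fast block. Its slow subsystem is canonical, and has the same transfer function and characteristic polynomial as (9). In the passive case, for each fixed time, the unitary evolution of the Hamiltonian family converges strongly to that of this slow subsystem, on states in which the fast modes are in the vacuum.*

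The convergence statement is of the type proved in [4], [5] for models given in Hamiltonian form. Theorem 1 makes it available for the general passive class of [8].

### B. Three Time Scales

Now consider a system with two independent small parameters:
$$
\epsilon_j\,da_j=\sum_{l=0}^2F_{jl}a_l\,dt+G_j\,du\quad(j=0,1,2),\qquad
dy=\sum_{l=0}^2H_la_l\,dt+K\,du, \tag{12}
$$
where $\epsilon_0=1$.

**Theorem 3.** *There is a passive system (12), with six modes, one channel and nonsingular fast block $[F_{jl}]_{j,l\ge1}$, which has the following properties.*

*(i) It is physically realizable, Hurwitz and minimal for all $\epsilon_1,\epsilon_2>0$.*

*(ii) No family of canonical passive systems, of any finite order, in which $M$ and $\Lambda$ are Laurent polynomials in $\sqrt{\epsilon_1},\sqrt{\epsilon_2}$, has the same transfer function for all $\epsilon_1,\epsilon_2>0$.*

**Remark.** The obstruction comes from the independence of the parameters. Suppose that a passive system with any number of time scales has $\epsilon_j=\epsilon^{p_j}$, with integers $0\le p_j\le p$, and is physically realizable for all $\epsilon>0$. Then it is similar to a canonical system in which $M$ and $\Lambda$ are polynomials in $\epsilon^{-1/2}$ of degrees at most $2p$ and $p$. This is shown after the proof of Theorem 1.

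## IV. Illustrative Example

Take (6) with
$$
A=\begin{bmatrix}-1&1\\0&1\end{bmatrix},\qquad b=c=\begin{bmatrix}1\\1\end{bmatrix},\qquad D=\operatorname{diag}(1,\epsilon^{-1}).
$$
This is the system (8) with
$$
\bar F=\begin{bmatrix}i-\frac12&-i-\frac12\\-\frac12&-i-\frac12\end{bmatrix},\qquad
\bar G=-\begin{bmatrix}1\\1\end{bmatrix},\qquad H=\begin{bmatrix}1&1\end{bmatrix},\qquad K=1.
$$
With $x_1=z$, $x_2=\epsilon z$ and $k=\epsilon^{-1/2}$, the function in (7) is
$$
\begin{aligned}
f&=\frac1{x_1+1}+\frac1{x_2-1}+\frac1{(x_1+1)(x_2-1)}\\
&=\frac1{1+k^2}\left(\frac1{z+1}+\frac{k^2(k^2+2)}{z-k^2}\right).
\end{aligned}\tag{13}
$$
Both residues are positive, so the system is physically realizable and Hurwitz for all $\epsilon>0$. Its commutation matrix is
$$
\Theta_\epsilon=\frac1{1+2\epsilon}\begin{bmatrix}2\epsilon&1\\1&1+\epsilon^{-1}\end{bmatrix}.
$$

Formula (9) gives
$$
F_0=i,\qquad G_0=0,\qquad H_0=\frac{2i}{2i+1},\qquad K_0=\frac{2i-1}{2i+1}.
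$$
Since $G_0=0$ and $H_0\neq0$, the second equation in (3) has no positive solution. Hence this slow subsystem is not physically realizable. This goes further than the example in [8], whose slow subsystem is non-minimal but still satisfies (3).

The system is also outside the special class, even if additional modes are allowed. For that class,
$$
f=\hat\Lambda\big(\operatorname{diag}(x_1I,x_2I)-\hat M\big)^{-1}\hat\Lambda^\dagger,
$$
so that $\partial f/\partial x_1\le0$ at real points. However, (13) gives
$$
\frac{\partial f}{\partial x_1}=\frac{x_2}{(1-x_2)(x_1+1)^2}>0\qquad(x_1>0,\ 0<x_2<1).
$$

A normal form (11) for this system is
$$
M=\begin{bmatrix}-\frac12&\frac k{\sqrt2}+\frac i2\\[2pt] \frac k{\sqrt2}-\frac i2&k^2-\frac12\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}\frac1{\sqrt2}&k-\frac i{\sqrt2}\end{bmatrix}.
$$
To verify this, put $v=\Lambda^T$. Then $M=vv^\dagger-I$, $\|v\|^2=1+k^2$ and $|\Lambda v|^2=k^2(k^2+2)$, which reproduces (13). The slow subsystem of the leading part has the matrices $(i,0,0,K_0)$. It consists of a decoupled oscillator and a phase shifter, and is physically realizable, as Theorem 2 requires.

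## V. Conclusions

For square linear quantum systems with two time scales and a nonsingular fast block, physical realizability for every value of the parameter forces a Hamiltonian origin for the singular perturbation. For passive systems, the Hamiltonian has exactly the quadratic scaling of adiabatic elimination. With three independent time scales, a polynomial Hamiltonian need not exist. We have not determined whether the degree bounds in (11) also hold for stable active systems, and we have not treated non-square systems.

## Appendix

### Preliminary Lemmas

For a matrix function of $\epsilon$ or $\mu$, the operation $^\dagger$ acts on the coefficients and fixes the variable. The matrix $K$ is always constant.

**Lemma 2.** *Let $F,G,H$ be rational in $\epsilon$, and suppose the system is physically realizable for all $\epsilon$ in an open interval. Then (3) has a rational solution $\Theta(\epsilon)$ which meets the requirements of Definition 1 at all but finitely many points of that interval.*

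*Proof.* In the general case, the first two equations in (3) are linear equations for a skew-symmetric $\Theta$, with rational coefficients. They are solvable for infinitely many $\epsilon$, and hence over $\mathbb R(\epsilon)$. Outside a finite set, their solutions are exactly $\Theta_0(\epsilon)+\sum_jt_j\Theta_j(\epsilon)$, with $\Theta_j$ rational. Choose constants $t_j$ which give an invertible matrix at one such point.

In the passive case, fix $\epsilon$ and let $\mathcal TY=FY+YF^\dagger$ act on Hermitian matrices. Since $e^{Ft}$ is bounded for $t\ge0$, the kernel and range of $\mathcal T$ are complementary. The projection $\mathcal P$ onto the kernel sends $Y$ to the time average of $e^{Ft}Ye^{F^\dagger t}$. Let $Y_1$ be the unique solution of $\mathcal TY=-GG^\dagger$ in the range of $\mathcal T$, and put $\Theta=Y_1+\mathcal P(I)$.

In the coordinates of Lemma 1(b), $Y_1$ becomes $I\oplus0$ and $\mathcal P(I)$ becomes $0\oplus Y_2$ with $Y_2>0$. Hence $\Theta$ is positive definite and satisfies (3). Both $Y_1$ and $\mathcal P$ are obtained by linear algebra over $\mathbb R(\epsilon)$, so they agree with rational functions outside a finite set. $\Box$

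Let $R$ be one of the principal ideal domains $\mathbb F\{\epsilon\}$, $\mathbb F\{\mu\}$ or $\mathbb F[\mu]$, where braces denote convergent power series. Let $Q$ be its field of fractions, and suppose that (3) holds over $Q$. A *lattice* $\mathcal L$ is the $R$-span of a basis of $Q^n$. Its dual is
$$
\mathcal L^\#=\{x\in Q^n:[\mathcal L,x]\subset R\}.
$$
We call $\mathcal L$ *integral* if $\mathcal L\subset\mathcal L^\#$, and *self-dual* if $\mathcal L=\mathcal L^\#$. The latter means that the Gram matrix of a basis is invertible over $R$. We call $\mathcal L$ *invariant* if
$$
F\mathcal L\subset\mathcal L,\qquad GR^m\subset\mathcal L,\qquad H\mathcal L\subset R^m.
$$
This means that the system matrices have entries in $R$ in any basis of $\mathcal L$.

An invariant lattice is also preserved by $F^\times$, so (5) shows that its dual is invariant. Therefore, if $\mathcal L_0$ is invariant, then $\mathcal L_0\cap\mathcal L_0^\#$ is invariant and integral. It is contained in a maximal invariant integral lattice, since every integral lattice containing it lies in its dual. If $\mathcal L$ is invariant and integral, any lattice between $\mathcal L$ and $\mathcal L^\#$ which is preserved by $F$ is invariant.

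**Lemma 3.** *Let $F,G,H$ be analytic at $\epsilon=0$. Suppose that $\Theta(\epsilon)$ is meromorphic at $0$ and satisfies Definition 1 for small $\epsilon>0$. Then there is a similarity, meromorphic in $\mu=\sqrt\epsilon$, which makes the system canonical and analytic at $\mu=0$.*

*Proof.* Take $R=\mathbb F\{\epsilon\}$. Since $R^n$ is invariant, there is a maximal invariant integral lattice $\mathcal L$. Let $j\ge0$ be least such that $\epsilon^j\mathcal L^\#\subset\mathcal L$. If $j\ge2$, then for $x,x'\in\mathcal L^\#$,
$$
[\epsilon^{j-1}x,\epsilon^{j-1}x']=\epsilon^{j-2}[\epsilon^jx,x']\in R.
$$
Then $\mathcal L+\epsilon^{j-1}\mathcal L^\#$ would be a larger invariant integral lattice. Hence $\epsilon\mathcal L^\#\subset\mathcal L$. By the Smith normal form, $\mathcal L^\#$ has a basis $e_1,\dots,e_n$ such that, for some $r$,
$$
\mathcal L=\operatorname{span}(e_1,\dots,e_r,\epsilon e_{r+1},\dots,\epsilon e_n).
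$$

Extend scalars to $\mathbb F\{\mu\}$ and put
$$
\mathcal M=\mathcal L+\mu\mathcal L^\#=\operatorname{span}(e_1,\dots,e_r,\mu e_{r+1},\dots,\mu e_n).
$$
This lattice is invariant, and $\mathcal M^\#=\mathcal L^\#\cap\mu^{-1}\mathcal L=\mathcal M$.

In the general case, a unimodular alternating form over a principal ideal domain has a symplectic basis. In the passive case, the Gram matrix is invertible at $\mu=0$ and positive definite at nearby real points, so it has an analytic positive square root. In both cases $\mathcal M$ has a basis in which $\Theta=J$. $\Box$

**Lemma 4.** *Let $F,G,H$ be Laurent polynomials in $\mu$, and let $\Theta$ be rational and satisfy Definition 1 for all but finitely many real $\mu$. In the general case, assume also that $F(\mu)$ is Hurwitz for every real $\mu\ne0$. Suppose that a similarity $T_0$, meromorphic at $0$, satisfies $T_0\Theta T_0^\dagger=J$ and makes the system analytic at $0$.*

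*Then there is a rational similarity $T$ which satisfies $T\Theta T^\dagger=J$ and makes the system polynomial in $\mu$. It can be chosen so that $TT_0^{-1}=I+O(\mu)$.*

*Proof.* Take $R=\mathbb F[\mu]$, and put
$$
\mathcal M=T_0^{-1}\mathbb F\{\mu\}^n,\qquad \mathcal L_0=\mathcal M\cap\mathbb F[\mu,\mu^{-1}]^n.
$$
For large $j$, $\mathcal M$ lies between $\mu^j\mathbb F\{\mu\}^n$ and $\mu^{-j}\mathbb F\{\mu\}^n$. Truncating series therefore shows that $\mathcal L_0$ is an $R$-lattice which spans $\mathcal M$ over $\mathbb F\{\mu\}$. It is invariant, because a Laurent polynomial which is analytic at $0$ is a polynomial.

Let $\mathcal L$ be a maximal invariant integral lattice containing $\mathcal L_0\cap\mathcal L_0^\#$. As $\mathcal M$ is self-dual, there is a real polynomial $q$ with $q(0)\neq0$ such that
$$
q\,(\mathcal L_0+\mathcal L_0^\#)\subset\mathcal L_0\cap\mathcal L_0^\#.
$$
Thus $\mathcal L$ also spans $\mathcal M$, and $q$ annihilates the finite-dimensional space $\mathcal L^\#/\mathcal L$.

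We claim that this space is zero. Otherwise the commuting operators $\mu$ and $F$ have a common eigenvector on it. In the general case we first complexify, extending $[\cdot,\cdot]$ sesquilinearly. This gives $x\in\mathcal L^\#\setminus\mathcal L$ and $z,\lambda\in\mathbb C$ such that
$$
(\mu-z)x\in\mathcal L,\qquad (F-\lambda)x\in\mathcal L.
$$
Here $z\neq0$, because $q(z)=0$. Put $h=[x,x]$. Both $(\mu-z)h$ and $(\mu-\bar z)h$ are polynomials. We show that $h$ is a polynomial.

- If $z$ is not real, this is immediate.
- If $z$ is real and the system is passive, then $h\ge0$ on the real axis, so $h$ cannot have a simple real pole.
- If $z$ is real in the general case, use the identity
$$
[Fx,x]+[x,Fx]=[x,GK^{-1}Hx],
$$
which follows from (5). The right side is a polynomial, because $Hx$ is a polynomial and the columns of $G$ lie in $\mathcal L$. The left side differs from $(\bar\lambda+\lambda)h$ by a polynomial. By the Cayley–Hamilton theorem, $\lambda$ is an eigenvalue of the Hurwitz matrix $F(z)$. Hence $\bar\lambda+\lambda\ne0$, and $h$ is a polynomial.

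In the passive case, $\mathcal L+Rx$ is now a larger invariant integral lattice. In the general case the same is true of $\mathcal L+R\operatorname{Re}x+R\operatorname{Im}x$, since the form is alternating and $h=2i[\operatorname{Re}x,\operatorname{Im}x]$. This contradiction shows that $\mathcal L$ is self-dual.

In the general case, $\mathcal L$ has a symplectic basis. In the passive case, we use the following factorization theorem [17]: a Hermitian matrix polynomial which is positive semidefinite on $\mathbb R$ equals $P^\dagger P$ for a square matrix polynomial $P$. For the Gram matrix of $\mathcal L$, the determinant of $P$ must be a nonzero constant. Hence $\mathcal L$ has an orthonormal basis.

In either case, the basis defines a rational $T$ which satisfies $T\Theta T^\dagger=J$ and makes the system polynomial. Since $\mathcal L$ spans $\mathcal M$, the matrix $U=TT_0^{-1}$ is analytic and invertible at $0$. Also $UJU^\dagger=J$. Replacing $T$ by $U(0)^{-1}T$ completes the proof. $\Box$

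### Proof of Theorem 1

Choose $\Theta(\epsilon)$ as in Lemma 2.

*Part (i).* The matrix $F_\epsilon^\times$ has the same form as $F_\epsilon$, with blocks $F_{jl}^\times=F_{jl}-G_jK^{-1}H_l$. Since $\epsilon F_\epsilon^\times$ and $-\epsilon F_\epsilon^\dagger$ have the same characteristic polynomial, letting $\epsilon\to0$ shows that $F_{22}^\times$ is nonsingular.

Let the columns of $W_s$ span the spectral subspace of $\epsilon F_\epsilon^\times$ for the $n_1$ eigenvalues near zero. Let the columns of $W_f$ span the spectral subspace of $\epsilon F_\epsilon$ for the $n_2$ eigenvalues away from zero. These matrices can be chosen analytic in $\epsilon$, with coefficients in $\mathbb F$, so that $W=[W_s\ W_f]$ satisfies
$$
W(0)=\begin{bmatrix}I&0\\ *&I\end{bmatrix}.
$$
Write $F_\epsilon^\times W_s=W_sA_s$ and $F_\epsilon W_f=W_fA_f$. By (5), the matrix $Z=W_f^\dagger\Theta^{-1}W_s$ satisfies $A_f^\dagger Z+ZA_s=0$. For small $\epsilon$, the spectra of $A_f^\dagger$ and $-A_s$ are disjoint, so $Z=0$.

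In the basis $W$ we therefore have $\Theta=\Theta_s\oplus\Theta_f$, and the system matrices become
$$
\begin{bmatrix}F_s&0\\ \epsilon^{-1}G_fK^{-1}H_s&\epsilon^{-1}F_f\end{bmatrix},\qquad
\begin{bmatrix}G_s\\ \epsilon^{-1}G_f\end{bmatrix},\qquad
\begin{bmatrix}H_s&H_f\end{bmatrix}. \tag{14}
$$
The lower left block has this form because the corresponding block of $F_\epsilon^\times$ vanishes. All six matrices named in (14) are analytic in $\epsilon$. For $F_s$ and $G_s$, this holds because the first block row of $W^{-1}$ is $[\,I+O(\epsilon)\ \ O(\epsilon)\,]$.

The corresponding blocks of (3) show that $(F_s,G_s,H_s,K)$ is physically realizable with matrix $\Theta_s$, and that $(F_f,G_f,H_f,K)$ is physically realizable with matrix $\epsilon\Theta_f$. Let $T_s$ and $T_f$ be the similarities which Lemma 3 constructs for these two systems, and put
$$
T_0=\operatorname{diag}(T_s,\mu T_f)\,W^{-1}.
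$$
Then $T_0\Theta T_0^\dagger=J$. By (14), the transformed system has matrices
$$
E\hat FE,\qquad E\hat G,\qquad \hat HE, \tag{15}
$$
with $\hat F,\hat G,\hat H$ analytic at $\mu=0$. Since $E$ commutes with $J$, (4) gives (10), with
$$
\hat\Lambda=\hat H,\qquad \hat M=(\kappa J)^{-1}\left(\hat F-\tfrac12\hat GK^{-1}\hat H\right).
$$

*Parts (ii) and (iii).* The system $(\mu^2F_\epsilon,\mu G_\epsilon,\mu H,K)$ satisfies (3) with $\Theta(\mu^2)$, and $T_0$ makes it analytic at $\mu=0$. Apply Lemma 4, and transform (8) by the resulting matrix $T$. This gives a canonical system whose matrices are Laurent polynomials in $\mu$.

Since $U=TT_0^{-1}=I+O(\mu)$, both $E^{-1}UE$ and $EU^{-1}E^{-1}$ are analytic at $0$. Hence the new system still has the form (15), with $\hat F,\hat G,\hat H$ analytic at $0$. Being Laurent polynomials, they are polynomials. So are $\hat M$ and $\hat\Lambda$.

The matrix $T(\sqrt\epsilon)$ provides the similarity for all but finitely many $\epsilon>0$. At the remaining values, the two systems have the same transfer function and characteristic polynomial, by continuity. In the Hurwitz case both are minimal by Lemma 1(a), so they are similar. In the passive case, apply Lemma 1(b) to both systems. Their minimal parts are similar. Their decoupled parts are then skew-Hermitian with the same eigenvalues, so these are similar too. This proves (ii), and the similarity assertion in (iii).

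It remains to bound the degrees in the passive case. Put $N=\bar F-\frac12\bar GK^{-1}H$. For real $\mu\ne0$, the matrix $M$ is Hermitian and has the same eigenvalues as $iE^2N$. Also, the product $HG$ is unchanged by similarity. Therefore
$$
\|M\|\le\max(1,\mu^{-2})\|N\|,\qquad \Lambda\Lambda^\dagger=-(H_1G_1+\mu^{-2}H_2G_2)K^{-1}.
$$
Thus $M$ and $\Lambda$ are bounded as $\mu\to\infty$, and contain no positive powers of $\mu$. Together with (10), this gives (11). The bounds on the coefficients of $1$, $k^2$ and $k$ follow, respectively, by letting $k\to0$, by letting $k\to\infty$, and by subtracting the values at $k=\pm1$. $\Box$

To prove the Remark, apply Lemma 3 to $(\epsilon^pF_\epsilon,\epsilon^pG_\epsilon,H,K)$, which is analytic and has commutation matrix $\epsilon^p\Theta$. Multiply the resulting similarity by $\mu^p$, and use it as $T_0$ in Lemma 4 for $(\mu^{2p}F_\epsilon,\mu^pG_\epsilon,\mu^pH,K)$. Then $\mu^{2p}M$ and $\mu^p\Lambda$ are polynomials in $\mu$. Boundedness as $\mu\to\infty$ and similarity at the exceptional values follow as above.

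### Proof of Theorem 2

The matrices $\epsilon F_\epsilon$ and $\epsilon E\hat FE$ have the same characteristic polynomial. Letting $\epsilon\to0$ shows that $\hat F_{22}(0)$ has the same eigenvalues as $F_{22}$, so it is nonsingular. Similarity also gives
$$
\begin{aligned}
\det(sE^{-2}-\bar F)&=\det(sE^{-2}-\hat F),\\
H(sE^{-2}-\bar F)^{-1}\bar G&=\hat H(sE^{-2}-\hat F)^{-1}\hat G.
\end{aligned}
$$
Letting $\epsilon\to0$ and taking Schur complements shows that the two slow subsystems have the same characteristic polynomial and transfer function.

That the slow subsystem of the leading part is canonical is [8, Theorem 4] and [9, Theorem 3]. A short argument covers both cases. By (3), a system is canonical exactly when
$$
v^\dagger J^{-1}x'+x^\dagger J^{-1}v'+y^\dagger J^{-1}y'=u^\dagger J^{-1}u'
$$
for any two solutions of $v=Fx+Gu$, $y=Hx+Ku$. This identity holds for $(\hat F(0),\hat G(0),\hat H(0),K)$. Restricting it to solutions with $v_2=v_2'=0$ gives the identity for the slow subsystem.

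For a canonical passive system, the equations $\dot x=Fx+Gu$, $y=Hx+Ku$ define a unitary map $(x(0),u)\mapsto(x(t),y)$ on $\mathbb C^n\oplus L^2([0,t];\mathbb C^m)$. The quantum evolution is the second quantization of this map. Second quantization preserves strong convergence of isometries, so it suffices to treat these equations with $x_2(0)=0$ and $u$ smooth.

Let $x_1$ solve the slow subsystem of the leading part, and put
$$
w=-\hat F_{22}(\mu)^{-1}\big(\hat F_{21}(\mu)x_1+\hat G_2(\mu)u\big).
$$
The trajectory $(x_1,\mu w)$ satisfies the state equation of (15) with a residual $O(\mu)$. Its output differs from the slow output by $O(\mu)$. Its difference $e$ from the true trajectory therefore satisfies $e(0)=O(\mu)$ and
$$
\frac d{dt}\|e\|^2+\|\Lambda e\|^2\le C\mu\|e\|.
$$
Hence the state error and the $L^2$ output error are both $O(\mu)$. $\Box$

### Proof of Theorem 3

Let $B$ be the positive definite $5\times5$ tridiagonal matrix with diagonal $(3,3,3,3,2)$ and with $-1$ on the two adjacent diagonals. Put
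$$
X(x_1,x_2)=\operatorname{diag}(x_2,x_1,x_1,x_1,x_2),
$$
and let $e_1$ be the first coordinate vector.

*Step 1: an auxiliary vector.* A nonzero null vector of $X+B$ has nonzero first entry. When normalized by $\psi_1=1$, it is a polynomial function $\psi(x_1,x_2)$, determined by the first four rows. We claim that there is $\beta\in\mathbb R^5$ such that
$$
\beta^T\psi\ge\|\psi\|\quad\text{whenever}\quad x_1,x_2<0,\quad (X+B)\psi=0,\quad \psi_1=1. \tag{16}
$$

The principal submatrices of $B$ on $\{1,5\}$ and $\{2,3,4\}$ have the simple spectra $\{3,2\}$ and $\{3,3\pm\sqrt2\}$. Taking Schur complements shows that, outside a bounded set, the curve $\det(X+B)=0$ in the negative quadrant consists of five continuous branches. On two of them $x_1\to-\infty$, and on the other three $x_2\to-\infty$.

Along each branch, $\psi/\|\psi\|$ is continuous. Its only possible limit points are the two unit eigenvectors for one eigenvalue of one of these submatrices, padded with zeros. Hence it converges. The five limits are orthonormal, so their sum $w$ satisfies $2w^T\psi\ge\|\psi\|$ outside a bounded part of the curve. Since $\psi_1=1$, the vector $\beta=2w+Ce_1$ satisfies (16) for large $C$.

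*Step 2: the system.* For $\rho>0$, put $\xi=(0,0,-\rho^3,\rho^4,\rho^5)^T$ and $\eta=1/\|\xi\|$. Write $X_\epsilon=X(\epsilon_1,\epsilon_2)$, and take (6) with
$$
A=\begin{bmatrix}1&0\\ \eta\xi&-B\end{bmatrix},\qquad b=\begin{bmatrix}1\\ \beta\end{bmatrix},\qquad c=\begin{bmatrix}\eta\\ e_1\end{bmatrix},\qquad D^{-1}=\operatorname{diag}(1,X_\epsilon).
$$
After reordering the modes, this has the form (12). Its fast block has determinant $\det(iB)\,(1+\frac i2e_1^TB^{-1}\beta)$, which is nonzero. The function in (7) is
$$
f(z)=\frac\eta{z-1}+e_1^T(zX_\epsilon+B)^{-1}\left(\beta+\frac{\eta\xi}{z-1}\right).
$$

The polynomial $p(z)=\det(zI+X_\epsilon^{-1}B)$ has five distinct negative roots $z_j$, because $X_\epsilon^{-1/2}BX_\epsilon^{-1/2}$ is positive definite and irreducibly tridiagonal. If $\psi$ is the normalized null vector of $z_jX_\epsilon+B$, the residue of $f$ at $z_j$ is
$$
\frac{\psi^T\big(\beta+\eta\xi/(z_j-1)\big)}{\psi^TX_\epsilon\psi}.
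$$
This is positive by (16), since $\|\eta\xi\|=1$ and $|z_j-1|>1$.

The residue at $z=1$ is $\eta\ell$, where
$$
\ell=1-\rho^3g_3+\rho^4g_4+\rho^5g_5,\qquad g_j=\big[(X_\epsilon+B)^{-1}\big]_{1j}.
$$
We have $g_j=\gamma_1\cdots\gamma_j$, where $\gamma_6=0$ and $\gamma_l=\big((X_\epsilon+B)_{ll}-\gamma_{l+1}\big)^{-1}$. Hence $\gamma_2,\gamma_3,\gamma_4$ lie between $(\epsilon_1+3)^{-1}$ and $(\epsilon_1+2)^{-1}$, while $0<\gamma_1\le\gamma_5=(\epsilon_2+2)^{-1}$. It follows that
$$
\frac{g_4g_5}{g_3^3}=\frac{\gamma_4^2\gamma_5}{\gamma_1\gamma_2\gamma_3}\ge\frac49.
$$
The arithmetic–geometric mean inequality now gives
$$
1+\rho^4g_4+\rho^5g_5\ge3\rho^3(g_4g_5)^{1/3}>\rho^3g_3,
$$
so $\ell>0$. Thus $f$ has six distinct real poles with positive residues. By Section II, property (i) holds for every $\rho>0$.

*Step 3: the obstruction.* Put $k_j=\epsilon_j^{-1/2}$, and suppose that a family as in (ii) exists. By (7), $f(z)=\Lambda(zI-M)^{-1}\Lambda^\dagger$. Since $p$ vanishes at every pole of $f$ except $z=1$, the spectral theorem gives
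$$
\|p(M)\Lambda^\dagger\|^2=\eta\,p(1)^2\ell.
$$
The entries of $p(M)\Lambda^\dagger$ are Laurent polynomials in $k_1,k_2$. Hence $P_\rho=p(1)^2\ell$ is a sum of squares of real Laurent polynomials.

By Cramer's rule, $p(1)g_j$ is the product of the first $j$ diagonal entries of $X_\epsilon^{-1}$ and the principal minor of $I+X_\epsilon^{-1}B$ on the indices greater than $j$. Thus $P_\rho$ is a polynomial in $k_1,k_2$ whose degree is bounded independently of $\rho$. The same formula shows that, as $\rho\to\infty$,
$$
P_\rho(k_1/\sqrt\rho,\,k_2/\sqrt\rho)\longrightarrow P=1-k_1^4k_2^2+k_1^6k_2^2+k_1^6k_2^4
$$
coefficient by coefficient.

We use two standard facts; see [18]. First, the exponents in the summands of a sum of squares lie in one half of its Newton polytope. This extends to Laurent polynomials on multiplying by a monomial, so the summands for $P_\rho$ are ordinary polynomials. Second, the sums of squares of bounded degree form a closed cone.

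The polynomial $P$ is a variant of Motzkin's example. One half of its Newton polytope is the triangle with vertices $(0,0)$, $(3,1)$, $(3,2)$, whose only other lattice point is $(2,1)$. The exponent $(4,2)$ is a sum of two of these four points only as $(2,1)+(2,1)$. If $P$ were a sum of squares, its coefficient of $k_1^4k_2^2$ would therefore be nonnegative. Hence $P$ is not a sum of squares.

By closedness, $P_\rho$ is not a sum of squares for any sufficiently large $\rho$; this rescaling argument follows Reznick [19]. For such $\rho$, property (ii) holds. $\Box$

## References

[1] M. R. James, H. I. Nurdin and I. R. Petersen, "$H^\infty$ control of linear quantum stochastic systems," *IEEE Trans. Automat. Control*, vol. 53, pp. 1787–1803, 2008.

[2] A. I. Maalouf and I. R. Petersen, "Bounded real properties for a class of linear complex quantum systems," *IEEE Trans. Automat. Control*, vol. 56, pp. 786–801, 2011.

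[3] J. Gough and R. van Handel, "Singular perturbation of quantum stochastic differential equations with coupling through an oscillator mode," *J. Stat. Phys.*, vol. 127, pp. 575–607, 2007.

[4] L. Bouten, R. van Handel and A. Silberfarb, "Approximation and limit theorems for quantum stochastic models with unbounded coefficients," *J. Funct. Anal.*, vol. 254, pp. 3123–3147, 2008.

[5] J. E. Gough, H. I. Nurdin and S. Wildfeuer, "Commutativity of the adiabatic elimination limit of fast oscillatory components and the instantaneous feedback limit in quantum feedback networks," *J. Math. Phys.*, vol. 51, 123518, 2010.

[6] J. E. Gough, "Zeno dynamics for open quantum systems," arXiv:1404.2454.

[7] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[8] I. R. Petersen, "Singular perturbation approximations for a class of linear quantum systems," arXiv:1107.5605.

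[9] S. L. Vuglar and I. R. Petersen, "Singular perturbation approximations for general linear quantum systems," arXiv:1208.6155.

[10] H. I. Nurdin, "Structures and transformations for model reduction of linear quantum stochastic systems," arXiv:1308.6062.

[11] A. Borzì and G. Zhang, "Symplectic $H_2$ model reduction for high-dimensional linear quantum systems," arXiv:2605.07152.

[12] A. Kummert, "Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix," *Circuits Systems Signal Process.*, vol. 8, pp. 97–119, 1989.

[13] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Comm. Pure Appl. Math.*, vol. 60, pp. 654–674, 2007.

[14] A. Grinshpan, D. S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov and H. J. Woerdeman, "Stable and real-zero polynomials in two variables," *Multidimens. Syst. Signal Process.*, vol. 27, pp. 1–26, 2016.

[15] C. Hanselka, "Characteristic polynomials of symmetric matrices over the univariate polynomial ring," *J. Algebra*, vol. 487, pp. 340–356, 2017.

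[16] T. Netzer, D. Plaumann and A. Thom, "Determinantal representations and the Hermite matrix," *Michigan Math. J.*, vol. 62, pp. 407–420, 2013.

[17] V. A. Yakubovich, "Factorization of symmetric matrix polynomials," *Dokl. Akad. Nauk SSSR*, vol. 194, pp. 532–535, 1970.

[18] B. Reznick, "Some concrete aspects of Hilbert's 17th problem," *Contemp. Math.*, vol. 253, pp. 251–272, 2000.

[19] B. Reznick, "On the absence of uniform denominators in Hilbert's 17th problem," *Proc. Amer. Math. Soc.*, vol. 133, pp. 2829–2834, 2005.
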